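# The Order of Worst-Case Complexity of Liu–Storey Type Conjugate Gradient Methods for Smooth Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case iteration count of unrestarted conjugate gradient methods of Liu–Storey (LS) type depends on the condition number $\kappa$ of a smooth strongly convex function. With exact line searches, where the LS, Polak–Ribière–Polyak and Hestenes–Stiefel methods coincide, we prove that $f_k-f^*\le(1-1/\kappa)^k(f_0-f^*)$. The best earlier bound known to us requires order $\kappa^2$ iterations per digit. The order $\kappa$ also holds for three-term LS methods with sufficient descent and a bounded parameter under Armijo steps that are not too short, and for the Hager–Zhang method under Wolfe steps. The Armijo test may be nonmonotone, provided that it gives a weight at most $\eta_{\max}<1$ to the largest of the last $N+1$ function values; the constant then depends on $N$ and $\eta_{\max}$. An example in high dimension shows that the order $\kappa$ is sharp. For the weight $1$, $N\ge2$ and large $\kappa$, we construct bounded admissible step-sizes on a quadratic in two variables for which the three-term LS method asymptotically needs at least order $(\kappa/15)^{2^{N-2}}$ iterations per digit.

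**Keywords.** Unconstrained optimization, Conjugate gradient methods, Eigenvalue analysis, Worst-case complexity, Nonmonotone line search.

**MSC.** 65K05; 90C25; 90C60; 15A18.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is convex, attains its minimum $f^*$, and has an $L$-Lipschitz gradient $g$. If $f$ is $\mu$-strongly convex, its condition number is $\kappa:=L/\mu$. For iterates $x_{k+1}=x_k+\alpha_kd_k$ we write
$$f_k:=f(x_k),\quad e_k:=f_k-f^*,\quad g_k:=g(x_k),\quad s_k:=x_{k+1}-x_k,\quad y_k:=g_{k+1}-g_k .$$
A two-term conjugate gradient (CG) method uses the directions
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$
The parameters of Liu and Storey [12], Polak, Ribière and Polyak [15, 16], Hestenes and Stiefel [8], and Hager and Zhang [7] are
$$\beta^{LS}_{k+1}=-\frac{g_{k+1}^Ty_k}{g_k^Td_k},\qquad \beta^{PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},$$
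$$\beta^{HZ}_{k+1}=\beta^{HS}_{k+1}-\frac{2\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}.$$
An exact line search gives $g_{k+1}^Td_k=0$, hence $d_k^Ty_k=-g_k^Td_k=\|g_k\|^2$, and the four methods coincide. With inexact searches one usually asks for the sufficient descent condition
$$g_k^Td_k\le-c\|g_k\|^2,\qquad c\in(0,1].\tag{3}$$

Rahpeymaii and Rostami [20] obtained (3) for a family of three-term LS methods, choosing its parameter by an eigenvalue analysis. They combined these directions with the nonmonotone Armijo test of Ahookhosh, Amini and Peyghami [1],
$$f_{k+1}\le\eta_k\max_{0\le j\le\min\{k,N\}}f_{k-j}+(1-\eta_k)f_k+\rho\,\alpha_kg_k^Td_k,\tag{4}$$
where $\rho\in(0,1)$, $N\ge0$ and $0\le\eta_k\le\eta_{\max}\le1$. The choice $\eta_k=0$ is the monotone Armijo test, and $\eta_k=1$ is the test of Grippo, Lampariello and Lucidi [6]. To exclude steps that are too short, we require
$$\alpha_k\ge\frac{\gamma\,|g_k^Td_k|}{L\|d_k\|^2},\qquad\gamma\in(0,1].\tag{5}$$
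The Wolfe curvature condition
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad\sigma\in(0,1),\tag{6}$$
implies (5) with $\gamma=1-\sigma$. Under (3), backtracking by a factor $\delta$ from a trial step at least $\bar\alpha$ gives (5) with $\gamma=\min\{1,cL\bar\alpha,2\delta(1-\rho)\}$.

These methods are meant to improve on steepest descent, which needs $O(\kappa\log(1/\varepsilon))$ iterations to reduce $e_k$ by a factor $\varepsilon$. Their published guarantees are much weaker. For PRP with exact line searches, Polyak's bound [16] has order $\kappa^3$. The best bound known to us is that of Das Gupta, Freund, Sun and Taylor [3],
$$e_{k+1}\le\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^2e_k,\tag{7}$$
which has order $\kappa^2$. On the other side, Nemirovsky and Yudin [13] gave examples on which classical CG methods gain nothing over steepest descent; see also [3]. Other complexity results modify the iteration, for instance by switching to accelerated gradient steps [10] or by safeguarding every direction [11]. This leaves open whether the unmodified methods can be slower than steepest descent by a power of $\kappa$.

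We settle this question as follows.

- With exact line searches, LS and PRP satisfy the steepest descent inequality $f_k-f_{k+1}\ge\|g_k\|^2/(2L)$ *in geometric mean*. Hence $e_k\le(1-1/\kappa)^ke_0$ for strongly convex $f$, which improves on (7) for $\kappa\ge4$. For convex $f$ with a bounded level set, $e_k=O(1/k)$ (Theorem 1).
- For strongly convex $f$ and steps satisfying (4) and (5), with $N$ and $\eta_{\max}<1$ fixed, the order $\kappa$ holds for a whole class of directions (Theorem 2). The class contains the methods of [20] when their parameter is bounded, and the HZ method under (6).
- The order $\kappa$ is attained with exact line searches when the dimension may grow with the number of iterations (Theorem 3).
- For $\eta_k=1$ and $N\ge3$ the order $\kappa$ fails. With suitably chosen bounded steps satisfying (4) and (6), the three-term LS method has an exponent of at least $2^{N-2}$ on a quadratic in two variables (Theorem 4).

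Our starting inequality sharpens one of Powell [18], and our class is defined by a scale-free counterpart of Property $(*)$ of Gilbert and Nocedal [5]. The use of geometric means comes from Powell's analysis of the BFGS method [17]; see also [9].

Section 2 contains the eigenvalue analysis, Section 3 the upper bounds, and Section 4 the lower bounds. Section 5 concludes.

**Remark 1.** We use the following standard facts [14]. For all $x,x'$,
$$f(x')-f(x)-g(x)^T(x'-x)\ge\frac1{2L}\|g(x')-g(x)\|^2.\tag{8}$$
If $f$ is $\mu$-strongly convex, then also
$$f(x')-f(x)-g(x)^T(x'-x)\ge\frac\mu2\|x'-x\|^2,\qquad\|g(x)\|^2\ge2\mu(f(x)-f^*).\tag{9}$$
We assume throughout that $g_k\ne0$, since otherwise the method has stopped at a minimizer.

## 2 Motivation and Properties

The three-term directions of [20] are $d_0=-g_0$ and
$$d_{k+1}=-g_{k+1}+\beta_{k+1}^{LS}d_k+t_{k+1}\frac{g_{k+1}^Td_k}{g_k^Td_k}\,y_k=-Q_{k+1}g_{k+1},\tag{10}$$
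where
$$Q_{k+1}:=I+\frac{d_ky_k^T-t_{k+1}y_kd_k^T}{g_k^Td_k}.$$
They satisfy (3) with $c=1$ whenever $(t_{k+1}-1)(g_{k+1}^Td_k)(g_{k+1}^Ty_k)\ge0$ for all $k$, which the rule of [20] ensures. For $t_k\equiv1$ we have $g_k^Td_k=-\|g_k\|^2$, and (10) is also the three-term PRP direction of Zhang, Zhou and Li [22]. We call this case the *three-term LS method*. With exact line searches the third term vanishes, so every choice of $t_k$ gives LS.

Let $r_k$ be the secant of the angle between $d_k$ and $-g_k$:
$$r_k:=\frac{\|g_k\|\|d_k\|}{|g_k^Td_k|}\ge1,\qquad r_0=1.$$
Condition (5) says that
$$a_k:=-g_k^Ts_k\ge\frac{\gamma\|g_k\|^2}{Lr_k^2}.\tag{11}$$
The proof of (7) uses the uniform bound $r_k^2=O(\kappa)$, which costs the extra factor $\kappa$. We bound the ratio $r_{k+1}/r_k$ instead.

The analysis in [20] concerns the symmetric part of $Q_{k+1}$. For $t_{k+1}=1$ that part is the identity, and the information we need lies in the complex eigenvalues of $Q_{k+1}$ itself.

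**Lemma 1.** For the three-term LS method,
$$\frac{r_{k+1}^2}{r_k^2}\le\frac1{r_k^2}+\frac{\|y_k\|^2}{\|g_k\|^2}.\tag{12}$$
If the line search at step $k$ is exact, then
$$\frac{r_{k+1}}{r_k}\le\frac{\|y_k\|}{\|g_k\|}.\tag{13}$$

*Proof.* The matrix $S:=Q_{k+1}-I$ is skew-symmetric of rank at most two. Its only possible nonzero eigenvalues are $\pm i\nu$, where
$$\nu^2=\frac12\|S\|_F^2=\frac{\|d_k\|^2\|y_k\|^2-(d_k^Ty_k)^2}{\|g_k\|^4}.$$
Since $Q_{k+1}$ is normal, $\|Q_{k+1}\|^2=|1+i\nu|^2$. For this method $r_j=\|d_j\|/\|g_j\|$ for all $j$, so
$$r_{k+1}^2\le1+\nu^2=1-\frac{(d_k^Ty_k)^2}{\|g_k\|^4}+r_k^2\frac{\|y_k\|^2}{\|g_k\|^2}.$$
This gives (12). An exact search gives $d_k^Ty_k=\|g_k\|^2$, and then the first two terms on the right cancel. □

For PRP with exact searches, (12) is Powell's inequality [18]. The sharper form (13) yields exactly the textbook constant of steepest descent in Theorem 1. For the order of complexity, a weaker property suffices.

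**Definition 1.** Put $Y_k:=\|y_k\|/\min\{\|g_k\|,\|g_{k+1}\|\}$. A sequence of descent directions with $d_0=-g_0$ is *of LS type with constant $K\ge1$* if, for all $k$,
$$r_{k+1}\le K\,(1+r_kY_k+r_kY_k^2).\tag{14}$$

**Lemma 2.** Suppose that (3) holds for all $k$. The following directions are of LS type:

(i) those of (10) with $|t_k|\le\tau$, for $K=(1+\tau)/c$;

(ii) those of (2) with $|\beta_k|\le C|\beta_k^{LS}|$ and $C\ge1$, for $K=C/c$;

(iii) those of (2) with $|\beta_k|\le|\beta_k^{HZ}|$, if (6) holds, for $K=2/(c(1-\sigma)^2)$.

*Proof.* By (3), $r_{k+1}\le\|d_{k+1}\|/(c\|g_{k+1}\|)$. By the Cauchy–Schwarz inequality, both $|\beta^{LS}_{k+1}|\|d_k\|$ and $|g_{k+1}^Td_k|\|y_k\|/|g_k^Td_k|$ are at most $\|g_{k+1}\|r_kY_k$. This proves (i) and (ii).

Under (6), both $|g_k^Td_k|$ and $|g_{k+1}^Td_k|$ are at most $d_k^Ty_k/(1-\sigma)$. Therefore
$$|\beta_{k+1}^{HZ}|\,\|d_k\|\le\|g_{k+1}\|\Big(\frac{r_kY_k}{1-\sigma}+\frac{2r_kY_k^2}{(1-\sigma)^2}\Big),$$
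which proves (iii). □

Condition (3) is automatic for the methods of [20], and for HZ with $c=7/8$ [7]. The variable rule for $t_k$ in [20] bounds it only from above, so part (i) applies once $t_k$ is also clipped from below. Whenever (3) holds, part (ii) covers LS, HS under (6), and their nonnegative truncations.

## 3 Convergence Analysis

We use the following assumptions.

**Assumption 3.1.** The function $f$ is convex on $\mathbb R^n$, attains its minimum, and has an $L$-Lipschitz gradient.

**Assumption 3.2.** In addition, $f$ is $\mu$-strongly convex.

We begin with monotone searches.

**Theorem 1.** Let Assumption 3.1 hold, and consider one of two cases:

(a) LS, PRP, HS, HZ or any method (10) with exact line searches, and $\hat L:=L$;

(b) the three-term LS method with steps satisfying (4) and (5), where $\eta_k\equiv0$, and $\hat L:=3L/(2\gamma\rho)$.

Then, for every $m\ge1$,
$$\prod_{k=0}^{m-1}\frac{f_k-f_{k+1}}{\|g_k\|^2}\ge\Big(\frac1{2\hat L}\Big)^m.\tag{15}$$
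Under Assumption 3.2,
$$e_m\le\Big(1-\frac\mu{\hat L}\Big)^me_0.\tag{16}$$
If instead every point of $\{x:f(x)\le f_0\}$ lies within distance $D$ of a minimizer, then
$$e_m\le\frac{2\hat LD^2}m,\qquad\min_{k\le m}\|g_k\|\le\frac{4\hat LD}m.\tag{17}$$

*Proof.* Put $\Delta_k:=f_k-f_{k+1}$. We first show that
$$\frac{r_{k+1}^2}{r_k^2}\le\frac{2\hat L\Delta_k}{\|g_k\|^2}.\tag{18}$$
In case (a), apply (8) with $x=x_{k+1}$ and $x'=x_k$. Since $g_{k+1}^Ts_k=0$, we get $\|y_k\|^2\le2L\Delta_k$, and (13) gives (18).

In case (b), (8) with $x=x_k$ and $x'=x_{k+1}$ gives $\|y_k\|^2\le2La_k$, and (4) gives $a_k\le\Delta_k/\rho$. By (11) and (12),
$$\frac{r_{k+1}^2}{r_k^2}\le\Big(\frac1\gamma+2\Big)\frac{La_k}{\|g_k\|^2}\le\frac{3L\Delta_k}{\gamma\rho\|g_k\|^2},$$
which is again (18).

The product of the left sides of (18) over $k<m$ is $r_m^2\ge1$. This proves (15). The inequality of arithmetic and geometric means now gives
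$$\sum_{k<m}\frac{\Delta_k}{\|g_k\|^2}\ge\frac m{2\hat L}.\tag{19}$$

Under Assumption 3.2, (9) and (19) give $\sum_{k<m}\Delta_k/e_k\ge m\mu/\hat L$. Hence
$$\frac{e_m}{e_0}=\prod_{k<m}\Big(1-\frac{\Delta_k}{e_k}\Big)\le\Big(1-\frac1m\sum_{k<m}\frac{\Delta_k}{e_k}\Big)^m\le\Big(1-\frac\mu{\hat L}\Big)^m.$$

For (17), convexity gives $e_k\le D\|g_k\|$. With $\Gamma:=\min_{k\le m}\|g_k\|$, we obtain from (19)
$$\frac m{2\hat L}\le\int_{e_m}^{e_0}\frac{de}{\max\{\Gamma,e/D\}^2}\le\min\Big\{\frac{D^2}{e_m},\frac{2D}\Gamma\Big\}.\qquad\square$$

Convexity cannot simply be dropped, because PRP with exact searches can fail to converge on nonconvex functions [19].

For nonmonotone searches the product argument is not enough. An iterate may lie far below the reference value in (4), and the next step may then increase $r_k$ by an arbitrarily large factor. We show that strong convexity limits the effect of such events.

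For the rest of this section, let Assumptions 3.1 and 3.2 hold, let the directions be of LS type with constant $K$, and let the steps satisfy (4) and (5) with $\omega:=1-\eta_{\max}>0$. Define
$$M_k:=\max_{0\le j\le\min\{k,N\}}e_{k-j},\qquad u_k:=M_k-e_k,\qquad v_k:=\kappa\,\frac{u_k+a_k}{M_k}.$$
By (4), $e_{k+1}\le M_k$, so $M_k$ is nonincreasing.

**Lemma 3.** For every $m\ge0$,
$$\sum_{k<m}v_k\le\frac{(N+1)\kappa}{\rho\,\omega^{N+1}}\log\frac{e_0}{e_{m+N}}.$$

*Proof.* For $j\ge k$, condition (4) and $e_j\le M_j\le M_k$ give
$$M_k-e_{j+1}\ge\omega(M_k-e_j)+\rho a_j.$$
In particular, $M_k-e_{k+1}\ge\rho\omega(u_k+a_k)$. By induction, $M_k-e_l\ge\rho\omega^{N+1}(u_k+a_k)$ for $k+1\le l\le k+N+1$. One of these $e_l$ equals $M_{k+N+1}$. Therefore
$$\log\frac{M_k}{M_{k+N+1}}\ge1-\frac{M_{k+N+1}}{M_k}\ge\frac{\rho\,\omega^{N+1}v_k}\kappa.$$
The sum of the left sides over $k<m$ is at most $(N+1)\log(M_0/M_{m+N})$. Finally, $M_0=e_0$ and $M_{m+N}\ge e_{m+N}$. □

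Put $C_1:=3K/\sqrt\gamma$ and $v_*:=(8C_1)^{-2}$. We call step $k$ *slow* if $v_k\le v_*$, and *fast* otherwise.

**Lemma 4.**

(i) If $v_k\le\kappa/2$, then $r_{k+1}/r_k\le C_1(\sqrt{v_k}+v_k)$.

(ii) If step $k$ is slow, then $r_{k+1}\le r_k/4$, $Y_k\le1$ and $\|g_{k+1}\|\ge\|g_k\|/2$.

(iii) If $k\ge N$ and the steps $k-N,\dots,k$ are slow, then $r_{k+1}\le\bar r:=13K\kappa$.

*Proof.* (i) By convexity, $e_{k+1}\ge e_k-a_k=M_k-u_k-a_k\ge M_k/2$, and also $e_k\ge M_k/2$. By (9), both $\|g_k\|^2$ and $\|g_{k+1}\|^2$ are at least $\mu M_k$. By (8),
$$\|y_k\|^2\le2L(e_{k+1}-e_k+a_k)\le2L(u_k+a_k),$$
so $Y_k^2\le2v_k$. Moreover, (11) gives $r_k^{-2}\le v_k/\gamma$. Dividing (14) by $r_k$, we get
$$\frac{r_{k+1}}{r_k}\le K\Big(\sqrt{v_k/\gamma}+\sqrt{2v_k}+2v_k\Big)\le C_1(\sqrt{v_k}+v_k).$$

(ii) Since $v_*<1/2$, part (i) gives $r_{k+1}/r_k\le2C_1\sqrt{v_*}=1/4$, and its proof gives $Y_k\le1$. Thus $\|g_k\|\le\|g_{k+1}\|+\|y_k\|\le2\|g_{k+1}\|$.

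(iii) Put $b_j:=\|g_j\|/r_j$, so that $a_j=b_j\|s_j\|$. By (ii), $b_{j+1}\ge2b_j$ at each slow step. By (9),
$$e_{j+1}-e_j\ge-b_j\|s_j\|+\frac\mu2\|s_j\|^2\ge-\frac{b_j^2}{2\mu}.\tag{20}$$
Consequently,
$$u_k\le\sum_{j=k-N}^{k-1}\frac{b_j^2}{2\mu}\le\frac{b_k^2}{6\mu}.$$
Since $e_{k+1}-e_k\le u_k$, the first inequality of (20) with $j=k$ yields $\|s_k\|\le3b_k/\mu$. Hence $\|y_k\|\le3\kappa\|g_k\|/r_k$, and (ii) gives $r_kY_k\le6\kappa$. Now (14) and $Y_k\le1$ imply $r_{k+1}\le K(1+12\kappa)\le\bar r$. □

**Theorem 2.** Let Assumptions 3.1 and 3.2 hold. Suppose that the directions are of LS type with constant $K$, and that the steps satisfy (4) and (5) with $\eta_{\max}<1$. Then, for all $k$,
$$e_k\le e_0\exp\Big(-\frac{k-2N-1}{C\kappa}\Big),\qquad C:=\frac{1728\,K^2(N+1)^2}{\gamma\rho\,(1-\eta_{\max})^{N+1}}.$$

*Proof.* Since $e_k\le e_0$, we may assume that $k>2N+1$. Put
$$m:=k-N,\qquad\Sigma:=\sum_{j<m}\frac{v_j}{v_*},\qquad V_j:=\log\min\{r_j,\bar r\}.$$
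Then $V_0=0$ and $V_j\ge0$. We divide the steps $j<m$ into three groups.

*Case (i): fast steps.* There are at most $\Sigma$ of them. If $v_j\le\kappa/2$, Lemma 4(i) and $\sqrt{v_j}\le8C_1v_j$ give
$$V_{j+1}-V_j\le r_{j+1}/r_j\le9C_1^2v_j.$$
If $v_j>\kappa/2$, then $V_{j+1}-V_j\le\log\bar r\le26Kv_j$. In both cases $V_{j+1}-V_j\le v_j/v_*$, so the fast steps raise $V$ by at most $\Sigma$ in total.

*Case (ii): the first $N+1$ steps of each maximal run of slow steps.* There are at most $\Sigma+1$ runs, hence at most $(N+1)(\Sigma+1)$ such steps. By Lemma 4(ii), they do not raise $V$.

*Case (iii): the remaining slow steps.* Here $r_j\le\bar r$ by Lemma 4(iii), so $V_{j+1}\le V_j-\log4$. Since $V_m\ge0$, there are at most $\Sigma$ such steps.

Adding the three counts and using Lemma 3, we obtain
$$m-N-1\le3(N+1)\Sigma\le C\kappa\log(e_0/e_k).\qquad\square$$

## 4 Worst-Case Examples

We test the bounds of Section 3 on two exact constructions. The first shows that the order $\kappa$ cannot be lowered. Its qualitative conclusion goes back to [13]; we prove a version that matches our hypotheses.

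We use the interpolation theorem of Taylor, Hendrickx and Glineur [21]. Let $(z_i,w_i,\psi_i)$ be finitely many triples, let $0\le\mu<L$, and put $B_{ij}:=\psi_i-\psi_j-w_j^T(z_i-z_j)$. There is a $\mu$-strongly convex function $\psi$ with $L$-Lipschitz gradient, $\psi(z_i)=\psi_i$ and $\nabla\psi(z_i)=w_i$, if and only if, for all $i,j$,
$$2\Big(1-\frac\mu L\Big)B_{ij}\ge\frac1L\|w_i-w_j\|^2+\mu\|z_i-z_j\|^2-\frac{2\mu}L(w_i-w_j)^T(z_i-z_j).$$
The last inner product equals $B_{ij}+B_{ji}$. For $\mu\le L/2$ it therefore suffices that
$$B_{ij}\ge\frac1L\|w_i-w_j\|^2+\mu\|z_i-z_j\|^2\qquad(i\ne j).\tag{21}$$

**Theorem 3.** For every $\kappa\ge10^6$ and $m\ge1$ there are a function on $\mathbb R^{m+2}$ satisfying Assumptions 3.1 and 3.2 with $L/\mu=\kappa$, and a starting point, such that the methods of Theorem 1(a) have
$$e_k\ge\Big(1-\frac{8\cdot10^4}\kappa\Big)^{2k+1}e_0,\qquad0\le k\le m.$$
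Along these iterations $\beta_k\ge0$, and the steps satisfy (4) for $\rho\le1/6$, as well as (5) and (6).

*Proof.* Put $\delta:=8\cdot10^4/\kappa$, $q:=1-\delta\ge0.92$, $L:=800$ and $\mu:=\delta/100$.

*The gradients.* Choose $h_0,\dots,h_m\in\mathbb R^{m+1}$ such that, for even $k$,
$$\|h_k\|^2=4,\quad\|h_{k+1}\|^2=99,\quad h_k^Th_{k+1}=-1,\quad h_{k+1}^Th_{k+2}=5q-1,\quad h_k^Th_{k+2}=-\tfrac54,$$
and all other inner products vanish. Such vectors exist, because this Gram matrix becomes strictly diagonally dominant when its odd rows and columns are divided by $10$.

Put $g_k:=q^k(1,h_k)$. For even $k$,
$$g_{k+1}^Tg_k=0,\qquad\|g_{k+1}\|^2=20q^2\|g_k\|^2,$$
$$g_{k+2}^T(g_{k+1}+20q^2g_k)=0,\qquad g_{k+2}^T(g_{k+2}-g_{k+1})=0.$$
With these gradients, LS produces $d_k=-g_k$ for even $k$ and $d_k=-g_k-20q^2g_{k-1}$ for odd $k$. In both cases $g_{k+1}^Td_k=0$.

*The iterates.* Define
$$p_k:=h_k\quad(k\text{ even}),\qquad p_k:=\frac{h_k+20qh_{k-1}}{1+20q}\quad(k\text{ odd}).$$
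Let $z_0:=0$, $z_{k+1}:=z_k-q^kp_k$ and $x_k:=(q^k/\delta,z_k)$. Then $s_k=-q^k(1,p_k)$ is a positive multiple of $d_k$. We claim that
$$h_j^T(z_j-z_i)\ge q^j\qquad(i\ne j).\tag{22}$$
For $i<j$ this follows from $h_j^Tp_{j-1}=-1$ and $h_j^Tp_k\le0$ for $k<j-1$. For $i>j$ the left side is $\sum_{k=j}^{i-1}q^kh_j^Tp_k$, and there are two cases.

- If $j$ is even, then $h_j^Tp_j=4$. The only negative terms occur for $k=j+2,j+3$, where $h_j^Tp_k\ge-5/4$.
- If $j$ is odd, then $h_j^Tp_j=(99-20q)/(1+20q)>1$, and no term is negative.

This proves (22).

*The function.* Take $w_k:=q^kh_k$ and $\psi_k:=q^{2k}/2$. By (22), $B_{ij}\ge(q^{2i}+q^{2j})/2$ for $i\neq j$. Also,
$$\|w_i-w_j\|^2\le198(q^{2i}+q^{2j}).$$
Each $p_k$ has norm at most $2$ and is orthogonal to all but at most six of the vectors $p_l$. Hence
$$\|z_i-z_j\|^2\le24\sum_{k\ge\min\{i,j\}}q^{2k}\le\frac{24}\delta(q^{2i}+q^{2j}).$$
Thus (21) holds, and an interpolating function $\psi$ exists.

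The function $f(\xi,z):=\delta\xi^2/2+\psi(z)$ satisfies both assumptions and has $\nabla f(x_k)=g_k$. Therefore the $x_k$ are the iterates of LS with exact searches. With $\zeta_k:=\psi_k-\min\psi\ge0$,
$$e_k=\frac{q^{2k}}{2\delta}+\zeta_k,\qquad e_0\le\frac{1+\delta}{2\delta}+\zeta_k.$$
It follows that $e_k/e_0\ge q^{2k}/(1+\delta)\ge q^{2k+1}$. Finally, $f_k-f_{k+1}\ge0.96\,q^{2k}$ and $a_k\le5.2\,q^{2k}$, which gives (4). Exact steps satisfy (5) and (6). □

The second construction shows that $\eta_{\max}<1$ is needed in Theorem 2, even for bounded steps. Let
$$f(\xi_1,\xi_2):=\tfrac12(\xi_1^2+\kappa\xi_2^2),\qquad\chi:=\frac{\kappa-1}{\kappa+1}.\tag{23}$$
Represent a vector $(\xi_1,\xi_2)$ by the complex number $\xi_1+i\sqrt\kappa\,\xi_2$, and let $z=|z|e^{i\phi}$ represent the current iterate. Then $f=|z|^2/2$, and
$$A:=\frac{\|g\|^2}{|z|^2}=\frac{\kappa+1}2(1-\chi\cos2\phi)\ge1.$$
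A direction $d$ with $g^Td=-\|g\|^2$ is represented by $\hat d=-Az(1+i\lambda)$ for some real $\lambda$. We write the step-size as $\alpha=T/A$ and mark the next iteration by a prime.

**Lemma 5.** On (23), a step of the three-term LS method with $z'\ne0$ is given by
$$z'=z(1-T-iT\lambda),\qquad\lambda'=\chi\,\frac{\sin2\phi'+T\,\mathrm{Im}\big(e^{2i\phi}(1+i\lambda)^2\big)}{1-\chi\cos2\phi'}.\tag{24}$$
Moreover,
$$\alpha g^Td=-T|z|^2,\qquad g'^Td=\big(1-T(1+\lambda^2)\big)g^Td.$$
For $\lambda\ne0$, the exact step has $T=1/(1+\lambda^2)$ and gives $|z'|^2=(1-T)|z|^2$ and $\lambda'=0$.

*Proof.* The formula for $z'$ is immediate. The two inner products follow from $g^Td=\mathrm{Re}(\bar z\hat d)$ and $g'^Td=\mathrm{Re}(\bar z'\hat d)$.

In the plane, with subscripts denoting coordinates, (10) reads $d'=-g'+\nu(g'_2,-g'_1)$, where $\nu=\alpha(\kappa-1)d_1d_2/\|g\|^2$. The vector $(g'_2,-g'_1)$ is represented by $-i\sqrt\kappa z'$. The vector $g'$ is represented by $z'\big(A'+\frac i2(\kappa-1)\sin2\phi'\big)$. Hence
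$$A'\lambda'=\frac{\kappa-1}2\sin2\phi'+\sqrt\kappa\,\nu.$$
Substituting $\sqrt\kappa\,d_1d_2=\frac12\mathrm{Im}(\hat d^{\,2})$ gives (24).

For the exact step, $z'=-iT\lambda z(1+i\lambda)$. Thus $|z'|^2=(1-T)|z|^2$ and $e^{2i\phi'}=-Te^{2i\phi}(1+i\lambda)^2$, so the numerator in (24) vanishes. □

**Theorem 4.** There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $N\ge2$, $\rho\in(0,1/2]$ and $\eta_k\equiv1$. For the function (23) and $x_0=(\sqrt\kappa,-1/\kappa)$, there are step-sizes $\alpha_k\in(0,1]$ that satisfy (4), and (6) with $\sigma=1/2$, for which the three-term LS method has
$$e_k\ge c_0\Big(1-(15/\kappa)^{2^{N-2}}\Big)^ke_0\qquad\text{for all }k.$$
Here $c_0>0$ does not depend on $k$.

*Proof.* All constants in $O(\cdot)$ are absolute, and $\kappa$ is large. Call a state *ready* if $\lambda=0$ and $|\cos2\phi|\le30/\kappa$. An exact first step from $x_0$ gives a nonzero gradient parallel to $(1,\sqrt\kappa)$. Then $\cos2\phi=0$, and the state is ready.

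We construct a cycle of $N+2$ steps from one ready state to another, numbering its iterates from $z_0$. By the symmetry $\xi_2\mapsto-\xi_2$, we may assume that $e^{2i\phi_0}=i+O(1/\kappa)$. The cycle depends on a number $\varepsilon\in(0,4/\kappa]$, which is fixed below.

*Step $0$.* Take $T_0=1-\varepsilon$. By (24), $z_1=\varepsilon z_0$ and $\lambda_1=2+O(1/\kappa)$.

*Step $1$.* Take $T_1=\kappa/4$. Then $z_2=-T_1z_1(1+2i+O(1/\kappa))$, and
$$e^{2i\phi_2}=-\frac{4+3i}5+O(1/\kappa),\qquad\lambda_2=-\frac{5\kappa}{12}+O(1).$$
In particular, $|\lambda_2|\ge\kappa/3$.

*Steps $2,\dots,N-1$.* Take $T_j=1$, so that $z_{j+1}=-i\lambda_jz_j$. Then $e^{2i\phi_j}=\pm e^{2i\phi_2}$ for $2\le j\le N$. As long as $|\lambda_j|\ge\kappa/3$,
$$\big|\mathrm{Im}\big(e^{2i\phi_j}(1+i\lambda_j)^2\big)\big|=\big(\tfrac35+O(1/\kappa)\big)\lambda_j^2\ge\tfrac12\lambda_j^2.\tag{25}$$
Hence (24) gives $|\lambda_{j+1}|\ge\lambda_j^2/5$. By induction,
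$$|\lambda_N|\ge5(\kappa/15)^{2^{N-2}}\ge\kappa/3.\tag{26}$$

*Step $N$.* As $T$ increases from $0$ to $1$, the argument of $z_N(1-T-iT\lambda_N)$ turns monotonically through a right angle. Let $T_N$ be the unique value for which $\cos2\phi_{N+1}=0$. The tangent of the angle turned is $T_N|\lambda_N|/(1-T_N)$. By the value of $e^{2i\phi_N}$, it equals $1/2+O(1/\kappa)$ or $2+O(1/\kappa)$, and so does $T_N|\lambda_N|$. By (24) and (25),
$$|z_{N+1}|^2\ge\tfrac65|z_N|^2,\qquad|\lambda_{N+1}|\ge\tfrac15|\lambda_N|.$$

*Step $N+1$.* Take the exact step. Then $\lambda_{N+2}=0$ and $|\cos2\phi_{N+2}|\le2/|\lambda_{N+1}|\le30/\kappa$. The new state is ready.

We now choose $\varepsilon$ so that
$$|z_{N+1}|^2+2\rho T_N|z_N|^2=|z_0|^2.\tag{27}$$
The left side has the form $\varepsilon^2|z_0|^2\Pi(\varepsilon,\phi_0)$, where $\Pi$ is continuous on the compact set of admissible pairs $(\varepsilon,\phi_0)$, including $\varepsilon=0$. The moduli $|z_1|,\dots,|z_{N+1}|$ increase, and $|z_2|>|z_0|$ when $\varepsilon=4/\kappa$. By the intermediate value theorem, (27) has a solution. Since $\Pi$ is bounded, this solution is at least some $\varepsilon_0>0$ that is the same for all cycles.

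Next we check that the steps are admissible. By Lemma 5, condition (4) says that $|z_{j+1}|^2+2\rho T_j|z_j|^2$ is at most the largest squared modulus among the last $N+1$ iterates.

- Step $0$ and the exact steps satisfy the monotone test, because $\rho\le1/2$.
- For $1\le j\le N$, the last $N+1$ iterates include $z_0$. Step $N$ is therefore accepted by (27).
- For $1\le j<N$,
$$|z_{j+1}|^2+2\rho T_j|z_j|^2\le(1+O(1/\kappa))|z_{j+1}|^2\le\tfrac65|z_N|^2\le|z_0|^2.$$

Condition (6) is equivalent to $T(1+\lambda^2)\ge1/2$. This holds at step $0$, at the exact steps, and at every step that increases $|z|$. Finally, $\alpha=T/A\le1$, because $T\le1$ except at step $1$, where $A=\kappa/2+O(1)$.

By (26) and (27),
$$\frac{|z_{N+2}|^2}{|z_0|^2}\ge1-T_N-T_{N+1}\ge1-\frac3{|\lambda_N|}\ge1-(15/\kappa)^{2^{N-2}}.$$
Every iterate of the cycle has modulus at least $\varepsilon_0|z_0|$. Repeating the cycle proves the theorem. □

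**Remark 2.** The steps in Theorem 4 are chosen adversarially among the admissible ones; they are not generated by a fixed backtracking rule. Steepest descent tolerates every such choice. Indeed, if $d_k=-g_k$ and $\gamma/L\le\alpha_k\le1/\mu$, then
$$e_{k+1}\le e_k+\tfrac12L\alpha_k^2\|g_k\|^2\le(\kappa/\gamma)\,a_k.$$
With (4) this gives $M_{k+N+1}\le M_k/(1+\gamma\rho/\kappa)$, even for $\eta_k=1$; compare [2]. The loss in Theorem 4 therefore comes from combining CG directions with the weight $1$. For the value $N=10$ used in the experiments of [20], the exponent is $256$. The small weights $\eta_k$ used there satisfy the line search hypothesis $\eta_{\max}<1$ of Theorem 2.

## 5 Conclusions

On smooth strongly convex functions, the LS, PRP and HS methods with exact line searches have worst-case complexity $\Theta(\kappa\log(1/\varepsilon))$ in unrestricted dimension. The reason is that the search angle can deteriorate only during a step that lowers the function by a corresponding amount.

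The same upper bound holds for all directions of LS type under (4) and (5), when $N$ and $\eta_{\max}<1$ are fixed. With the weight $1$, the three-term LS method admits step-sizes for which the exponent of $\kappa$ grows exponentially with $N$. This gives a worst-case reason to prefer the convex combination of [1] to the maximum of [6] for this method.

We have determined orders, not constants. The factor $1-1/\kappa$ in Theorem 1 is larger than the sharp factor $((\kappa-1)/(\kappa+1))^2$ of steepest descent with exact searches [4], and the sharp asymptotic factor of PRP remains open.
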